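\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}

\title{Limits of optimal list decoding from erasure capacity\\ under correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

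\begin{document}\maketitle

\begin{abstract}
Hązła showed that binary codes of rate $R$ that achieve erasure capacity have
optimal list size under independent $\eps$-flips whenever $R>(1-2\eps)^2$.
We ask how far this extends to additive noise with memory. Let $\lambda$ be the
least number such that every parity of $w$ noise bits has squared bias at most
$\lambda^w$. For stationary ergodic noise that is a linear image of independent
bits, and for rates at or above the capacity of the channel, the guarantee holds
exactly when $R\ge\lambda$. In the worst case over all noise with a given
$\lambda$, the threshold is exactly $\log_2(1+\lambda)$ for linear codes, and at
most $2\lambda/(1+\lambda)$ for general codes. At each rate, one family of linear
codes gives both lower bounds.
\end{abstract}

The list decoding theorem of~\cite{Haz22} rests on an inequality of
Samorodnitsky~\cite{Sam16}, which compares independent bit flips with erasures.
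This note is about what survives when the flips are dependent. For a random
vector $Z\in\bbF_2^n$, let
\begin{align*}
 \beta_Z(d):=\EE(-1)^{\langle d,Z\rangle}\;,\qquad
 \lambda(Z):=\max_{d\ne0}|\beta_Z(d)|^{2/|d|}\;,
\end{align*}
where $|d|$ is the Hamming weight. We call $Z$ \emph{shot noise} if it is
distributed as $\sum_j N_jg_j$ for some fixed patterns $g_j\in\bbF_2^n$ and
independent bits $N_j$. The patterns may overlap, and their number, weights and
probabilities are arbitrary. Throughout, $\log$ is to base two.

\begin{theorem}\label{thm:entropy}
Let $X,Z\in\bbF_2^n$ be independent, and let $Y_{\BEC}$ be obtained by erasing each
bit of $X$ independently with probability $\eta$. The inequality
\begin{align}\label{eq:main}
 H(X|X+Z)\le H(Z)-\eta n+H(X|Y_{\BEC})
\end{align}
holds in each of the following cases:
\begin{enumerate}[(a)]
\item $Z$ is shot noise and $1-\eta\ge\lambda(Z)$.
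\item $X$ is uniform over a linear code and $1-\eta\ge\log(1+\lambda(Z))$.
\item $1-\eta\ge 2\lambda(Z)/(1+\lambda(Z))$.
\end{enumerate}
\end{theorem}

For iid Ber$(\eps)$ noise, $\lambda(Z)=(1-2\eps)^2$ and case (a) is Samorodnitsky's
inequality. Our main results are that cases (a) and (b) give exact thresholds for
list decoding.

A family $\{C_n\}$ of codes $C_n\subseteq\bbF_2^n$ has rate $R$ if
$\frac1n\log|C_n|\to R$. Following~\cite{Haz22}, it \emph{achieves capacity on
the BEC} if a uniform codeword satisfies $H(X|Y_{\BEC})=o(n)$ for some erasure
probabilities $\eta_n\to1-R$.

\begin{definition}[List-optimal codes]
Fix noise vectors $Z^n\in\bbF_2^n$. A family \emph{admits list size $k_n$} if it has
decoders that, given $X+Z^n$, output at most $k_n$ codewords, among which the
uniform codeword $X$ appears with probability $1-o(1)$. A family of rate $R$ is
\emph{list-optimal} if it admits list size $k_n2^{o(n)}$ whenever some family of
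rate $R$ with the same blocklengths admits list size $k_n$.
\end{definition}

For a binary process $\bZ=(Z_1,Z_2,\ldots)$ we take $Z^n:=(Z_1,\ldots,Z_n)$ and
$\lambda(\bZ):=\sup_n\lambda(Z^n)$. The process is shot noise if every $Z^n$ is.
If $\bZ$ is stationary and ergodic, the capacity of the channel is
$c(\bZ):=1-\lim_n H(Z^n)/n$. As in~\cite{Haz22}, we are interested in rates
$R\ge c(\bZ)$. There, random codes admit list size $2^{(R-c(\bZ))n+o(n)}$.

\begin{theorem}\label{thm:shot}
Let $0<R<1$.
\begin{enumerate}[(a)]
\item If $\bZ$ is shot noise and $R\ge\lambda(\bZ)$, then every family of rate $R$
that achieves capacity on the BEC is list-optimal for $\bZ$.
\item There is a family $\{C_n^*\}$ of linear codes of rate $R$, with vanishing
block error probability on BEC$(1-R)$, that is not list-optimal for any
stationary ergodic $\bZ$ with $c(\bZ)\le R<\lambda(\bZ)$.
\end{enumerate}
\end{theorem}

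So for stationary ergodic shot noise and $R\ge c(\bZ)$, erasure capacity guarantees
optimal lists if and only if $R\ge\lambda(\bZ)$, whether or not we restrict to
linear codes. Section~\ref{sec:examples} shows that two standard channels with
memory are of this kind:
\begin{center}
\begin{tabular}{p{0.62\textwidth}|c}
Noise & Threshold $\lambda(\bZ)$\\\hline
Symmetric Markov chain with transition probability $p<1/2$ & $1-2p$\\[2pt]
Gilbert--Elliott with nonnegative memory, crossover probabilities $\eps$ (good
state) and $1/2$ (bad state), and probability $p$ of leaving the good state
& $(1-2\eps)^2(1-p)^2$
\end{tabular}
\end{center}

The shot noise assumption cannot be dropped. For linear codes we determine
exactly what it costs.

\begin{theorem}\label{thm:general}
Let $0<\lambda<1$ and $0<R<1$.
\begin{enumerate}[(a)]
\item If $R\ge\log(1+\lambda)$, then every family of linear codes of rate $R$ that
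achieves capacity on the BEC is list-optimal for all noise with
$\lambda(Z^n)\le\lambda$. If $R\ge2\lambda/(1+\lambda)$, the codes need not be linear.
\item If $R<\log(1+\lambda)$, then there is a stationary ergodic $\bZ$ with
$\lambda(\bZ)\le\lambda$ and $c(\bZ)<R$ for which the family $\{C_n^*\}$ is not
list-optimal.
\end{enumerate}
\end{theorem}

In both lower bounds, the lists needed for $\{C_n^*\}$ are larger than those for a
random code by a factor $2^{\Omega(n)}$. The positive results apply to
Reed--Muller codes, and to all doubly transitive linear codes~\cite{KKM17}, with
the coordinates sent in any order.

The earlier comparisons with the BEC that we know of concern memoryless channels.
Polyanskiy and Wu~\cite{PW17} extend Samorodnitsky's entropy inequality to all such
channels by replacing one coordinate at a time, a step that needs independence.
The norm inequalities of~\cite{Sam20,AHO26} are likewise for product noise. They
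are applied to decoding in~\cite{HSS21} and to smoothing in~\cite{PB23}, and
Theorem~\ref{thm:entropy}(b) is an immediate consequence of them. Cases (a)
and (c) need different arguments. Kougang-Yombi and Hązła~\cite{KH24} find the best
additive term in~\eqref{eq:main} for iid noise and every $\eta$, and deduce upper
bounds on the list size outside the range of~\cite{Haz22}.

The closest lower bound is due to Hassani, Kudekar, Mondelli and
Urbanke~\cite{HKMU26}. They find the sharp threshold for \emph{unique} decoding of
linear codes that achieve erasure capacity, on memoryless symmetric channels. Their
extremal family puts random checks on repetition blocks. Ours is similar in spirit,
but puts random checks on the syndromes of all short codes at once. Like them, we
also prove an entropy inequality by interpolating between noise and erasures,
though along a different path.

\section{Preliminaries}

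We identify a vector with its support. Let $\chi_d(x):=(-1)^{\langle d,x\rangle}$
and $\widehat u(d):=\EE_x u(x)\chi_d(x)$, where $x$ is uniform. For a random
$X\in\bbF_2^n$ let $f_X(x):=2^n\Pr[X=x]$, so that $\widehat{f_X}=\beta_X$. We write
$X_S$ for the restriction of $X$ to $S$. A random set $S\sim\lambda$ contains each
coordinate independently with probability $\lambda$. Define
\begin{align*}
 \Delta(X):=n-H(X)=\EE_x f_X(x)\log f_X(x)\;,\qquad
 \Phi_X(\lambda):=\EE_{S\sim\lambda}\Delta(X_S)\;,
\end{align*}
where $\Delta$ always refers to the length of its argument, so
$\Delta(X_S)=|S|-H(X_S)$.

\begin{claim}\label{cl:phi}
The function $\Phi_X$ is nondecreasing, and~\eqref{eq:main} is equivalent to
$\Delta(X+Z)\le\Phi_X(1-\eta)$. If a family of rate $R$ achieves capacity on the
BEC, then its uniform codeword satisfies $\Phi_X(R)=o(n)$.
\end{claim}

\begin{proof}
Adding $i$ to $S$ increases $\Delta(X_S)$ by $1-H(X_i|X_S)\in[0,1]$. Hence $\Phi_X$
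is nondecreasing and $n$-Lipschitz. The rest follows from
$H(X|X+Z)=H(X)+H(Z)-H(X+Z)$ and
$\Phi_X(1-\eta)=(1-\eta)n-H(X)+H(X|Y_{\BEC})$.
\end{proof}

For Theorem~\ref{thm:entropy}(b) we use the following inequality, written here in
Fourier form.

\begin{theorem}[Theorem~1.1 in~\cite{Sam20}, case $q=2$]\label{thm:sam}
For every random $X\in\bbF_2^n$ and $0\le\lambda\le1$,
\begin{align*}
 \log\sum_d\lambda^{|d|}\beta_X(d)^2\le
 \EE_{S\sim\log(1+\lambda)}\log\EE_x f_{X_S}(x)^2\;.
\end{align*}
\end{theorem}

\section{Spectral interpretation of entropy increments}

Let $W\in\bbF_2^n$ have a law $P$ with full support, and let $B$ be an independent
uniform bit. For $g\in\bbF_2^n$ define
\begin{align*}
 J_W(g):=H(W+Bg)-H(W)\;,\qquad
 D_W(g):=\sum_xP(x)\log\frac{P(x)}{P(x+g)}\;.
\end{align*}
The first quantity is a Jensen--Shannon divergence. That divergence is known to be
of negative type~\cite{FT04}, which on $\bbF_2^n$ has the following consequence.

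\begin{claim}\label{cl:spectral}
There is a probability distribution $\mu_W$ on $\bbF_2^n$ such that
$J_W(g)=2\Pr_{d\sim\mu_W}[\langle d,g\rangle=1]$ for every $g$.
\end{claim}

\begin{proof}
For $a,b\ge0$ we have
\begin{align*}
 (a+b)\ln(a+b)-a\ln a-b\ln b=\int_0^\infty(1-e^{-sa})(1-e^{-sb})\frac{ds}{s^2}\;,
\end{align*}
because both sides vanish on the axes and have mixed derivative $1/(a+b)$. Put
$a=P(x)$ and $b=P(x+g)$, and sum over $x$. With $u_s(x):=1-e^{-sP(x)}$, this gives
\begin{align*}
 2\ln2\,\big(1-J_W(g)\big)=\int_0^\infty\sum_xu_s(x)u_s(x+g)\frac{ds}{s^2}
 =\sum_d\chi_d(g)\int_0^\infty2^n\,\widehat{u_s}(d)^2\frac{ds}{s^2}\;.
\end{align*}
The integrals converge since $|u_s|\le\min(s,1)$. So
$1-J_W(g)=\sum_d\mu_W(d)\chi_d(g)$ with $\mu_W\ge0$. Taking $g=0$ shows that
$\mu_W$ sums to one.
\end{proof}

\begin{claim}\label{cl:four}
$D_W(g)\ge4J_W(g)$.
\end{claim}

\begin{proof}
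Let $\bar P(x):=(P(x)+P(x+g))/2$ and write $P=(1+m)\bar P$. Translation by $g$
preserves $\bar P$ and negates $m$, so odd powers of $m$ cancel in the sums
\begin{align*}
 J_W(g)\ln2&=\sum_x\bar P(1+m)\ln(1+m)
   =\sum_x\bar P\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}\;,\\
 D_W(g)\ln2&=\sum_x\bar P(1+m)\ln\frac{1+m}{1-m}
   =\sum_x\bar P\sum_{k\ge1}\frac{2m^{2k}}{2k-1}\;.
\end{align*}
The ratio of the $k$-th coefficients is $4k\ge4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}

By Claim~\ref{cl:phi}, case (a) follows from the next proposition. The unequal
parameters will be needed for case (c).

\begin{proposition}\label{prop:shot}
Let $Z$ be shot noise independent of $X$. Let $\lambda_1,\ldots,\lambda_n\in[0,1]$
satisfy $\beta_Z(d)^2\le\prod_{i\in d}\lambda_i$ for all $d$. If $S$ contains each
$i$ independently with probability $\lambda_i$, then
$\Delta(X+Z)\le\EE_S\Delta(X_S)$.
\end{proposition}

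\begin{proof}
Write $Z=\sum_jN_jg_j$ and $p_j:=\Pr[N_j=1]$. After adding a constant vector to
$Z$, all $p_j\le1/2$. By continuity we may assume that $X$ has full support and
that all $\lambda_i>0$. We may then also assume that all $p_j<1/2$. Indeed,
decreasing those equal to $1/2$ changes only biases that were zero, so a small
enough change preserves the hypothesis.

Let $a_j:=-\frac12\ln(1-2p_j)$ and $b_i:=-\ln\lambda_i$. The hypothesis reads
\begin{align*}
 4\sum_{j:\langle d,g_j\rangle=1}a_j\ \ge\sum_{i:\langle d,e_i\rangle=1}b_i
 \qquad\text{for all }d\;,
\end{align*}
where $e_i$ are the unit vectors. Average this over $d\sim\mu_W$. By
Claims~\ref{cl:spectral} and~\ref{cl:four}, every $W$ with full support satisfies
\begin{align}\label{eq:compare}
 \sum_ja_jD_W(g_j)\ge4\sum_ja_jJ_W(g_j)\ge\sum_ib_iJ_W(e_i)\;.
\end{align}

For $0\le t\le1$, let $Z(t)$ be the shot noise with the same patterns and with
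probabilities $(1-e^{-2a_jt})/2$. Let $W_{t,T}$ be $X+Z(t)$ with its coordinates
outside $T$ replaced by fresh uniform bits. Let $S(t)$ contain each $i$
independently with probability $\pi_i:=\lambda_i^{1-t}$, and put
\begin{align*}
 G(t):=\sum_T\Pr[S(t)=T]\,H(W_{t,T})\;.
\end{align*}
Then $G(0)=n-\EE_S\Delta(X_S)$ and $G(1)=n-\Delta(X+Z)$, so it suffices to show
$G'\ge0$.

For fixed $T$, the law of $W_{t,T}$ evolves by
$\dot P(x)=\sum_ja_j(P(x+g_j)-P(x))$. Hence its entropy has derivative
$\sum_ja_jD_{W_{t,T}}(g_j)$. Next, $\dot\pi_i=b_i\pi_i$, so the change of $\pi_i$
contributes
\begin{align*}
 b_i\sum_{T\ni i}\Pr[S(t)=T]\Big(H(W_{t,T})-H(W_{t,T\setminus\{i\}})\Big)
 =-b_i\sum_T\Pr[S(t)=T]\,J_{W_{t,T}}(e_i)\;.
\end{align*}
Here we used that $J_{W_{t,T}}(e_i)=0$ for $i\notin T$. Altogether,
by~\eqref{eq:compare},
\[
 G'(t)=\sum_T\Pr[S(t)=T]
 \Big(\sum_ja_jD_{W_{t,T}}(g_j)-\sum_ib_iJ_{W_{t,T}}(e_i)\Big)\ge0\;.\qedhere
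\]
\end{proof}

In the two remaining cases let $\lambda:=\lambda(Z)$.

\begin{proof}[Proof of case (b)]
By Jensen's inequality and Parseval's identity,
\begin{align*}
 \Delta(X+Z)\le\log\EE_yf_{X+Z}(y)^2=\log\sum_d\beta_X(d)^2\beta_Z(d)^2
 \le\log\sum_d\lambda^{|d|}\beta_X(d)^2\;.
\end{align*}
Each $X_S$ is uniform over a subspace, so $\log\EE_xf_{X_S}(x)^2=\Delta(X_S)$.
Theorem~\ref{thm:sam} now gives $\Delta(X+Z)\le\Phi_X(\log(1+\lambda))$.
\end{proof}

\begin{proof}[Proof of case (c)]
If $\lambda=0$ then $Z$ is uniform, and if $\lambda=1$ the claim is
$H(X+Z)\ge H(X)$. So let $\rho:=\sqrt\lambda\in(0,1)$. We compare $Z$ with a
memoryless channel whose outputs lie on the complex unit circle.

Let $v:=\sqrt{f_{X+Z}}$ and $u(x):=\EE v(x+Z)$. The function $u$ is positive on
the support of $X$, and Jensen's inequality gives
\begin{align}\label{eq:jensen}
 \Delta(X+Z)=2\EE\log v(X+Z)\le2\EE\log u(X)\;.
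\end{align}
Consider the polynomial
\begin{align*}
 F(\zeta):=\sum_d\widehat v(d)\,\beta_Z(d)\,\rho^{-|d|}\prod_{i\in d}\zeta_i\;,
 \qquad\zeta\in\mathbb{C}^n\;.
\end{align*}
Its value at $(\rho(-1)^{x_1},\ldots,\rho(-1)^{x_n})$ is $u(x)$. The squares of its
coefficients sum to at most $\sum_d\widehat v(d)^2=1$.

On input $x_i$, let the channel output $\zeta_i$ on the unit circle, with density
given by the Poisson kernel
\begin{align*}
 \frac{1-\rho^2}{1+\rho^2-2\rho(-1)^{x_i}\re\zeta_i}\;.
\end{align*}
This is the harmonic measure of the point $\rho(-1)^{x_i}$, and its mean is that
point. Let $P$ be the law of $\zeta$ on input $X$, and $Q$ its law on a uniform
input. As $\log|F|$ is subharmonic in each variable,
$\EE\log u(X)\le\EE_P\log|F|$. Under $Q$ the $\zeta_i$ are independent, with mean
zero and modulus one. So the monomials of $F$ are orthonormal, and
$\EE_Q|F|^2\le1$. By~\eqref{eq:jensen} and the variational formula for relative
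entropy,
\begin{align*}
 \Delta(X+Z)\le\EE_P\log|F|^2\le D(P\|Q)+\log\EE_Q|F|^2\le D(P\|Q)\;.
\end{align*}

Relative to its law under $Q$, the output $\zeta_i$ on input $x_i$ has density
$1+(-1)^{x_i}m_i$, where $m_i:=2\rho\re\zeta_i/(1+\rho^2)$. Therefore the unordered
pair $\{\zeta_i,-\zeta_i\}$ is independent of the input. Given that pair, the channel
is a binary symmetric channel with crossover probability $(1-|m_i|)/2$. Moreover,
\begin{align*}
 \EE_Qm_i^2=\EE_Q\big[m_i(1+m_i)\big]=\EE[m_i\mid x_i=0]=\frac{2\lambda}{1+\lambda}\;.
\end{align*}
Condition on all the pairs, apply Proposition~\ref{prop:shot} with
$\lambda_i=m_i^2$, and average. Since the pairs are independent, we obtain
$D(P\|Q)\le\Phi_X(2\lambda/(1+\lambda))$.
\end{proof}

\section{A worst family of linear codes}\label{sec:family}

Fix $0<R<1$. A \emph{test} is a binary matrix $L$ with linearly independent rows.
If $V$ is its row space, let
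\begin{align*}
 \phi(L):=\EE_{S\sim R}\dim\{d\in V:d\subseteq S\}\;.
\end{align*}
This is the number of bits about $Lx$ that a receiver learns from a uniform word
$x$ sent over BEC$(1-R)$. We build a code in which, for every test, the values of
$L$ on a linear number of blocks carry only about $\phi(L)$ bits per block.

\begin{lemma}\label{lem:family}
There is a family $\{C_n^*\}$ of linear codes of rate $R$, with vanishing block
error probability on BEC$(1-R)$, that has the following property. Let $\bZ$ be
stationary and ergodic with $c(\bZ)\le R$, and suppose that some test $L$ with
$m$ columns satisfies
\begin{align}\label{eq:test}
 \Delta(LZ^m)>\phi(L)\;.
\end{align}
Then there is $\gamma>0$ such that every list size admitted by $\{C_n^*\}$ is at
least $2^{(R-c(\bZ)+\gamma)n-o(n)}$, and $\{C_n^*\}$ is not list-optimal.
\end{lemma}

\begin{proof}
\emph{Construction.}
Enumerate all tests as $L_1,L_2,\ldots$, where $L_j$ has size $r_j\times m_j$. For
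each $1\le j\le\log n$, reserve $n_j:=\lfloor2^{-j}n/m_j\rfloor$ intervals of
length $m_j$ in $[n]$, with all intervals disjoint. Let
$U_j:\bbF_2^n\to\bbF_2^{r_jn_j}$ be the surjective map that applies $L_j$ to each of
its intervals.

Let $E\sim1-R$ be the erased set, and $\bbF_2^E$ the space of vectors supported on
it. Put $T_j:=\dim U_j(\bbF_2^E)$. The rank of a set of columns of $L_j$ is $r_j$
minus the dimension of the part of the row space that vanishes on them. Hence
$\EE T_j=n_j(r_j-\phi(L_j))$. Define
\begin{align*}
 t_j:=\lfloor\EE T_j\rfloor\;,\qquad
 t_0:=\lceil(1-R)n+n^{3/4}\rceil-\sum_{j\ge1}t_j\;.
\end{align*}
We have $t_0>0$ because $\sum_jT_j\le|E|$. Take independent uniform matrices $A_0$
of size $t_0\times n$ and $A_j$ of size $t_j\times r_jn_j$, and let
\begin{align*}
 C_n^*:=\{x:\ A_0x=0\text{ and }A_jU_jx=0\text{ for all }1\le j\le\log n\}\;.
\end{align*}

\emph{Erasures.}
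Let $\delta_j:=t_j-\dim A_jU_j(\bbF_2^E)$. Given $E$, the number $2^{\delta_j}$ is
the size of the left kernel of a uniform $t_j\times T_j$ matrix, so its mean is at
most $1+2^{t_j-T_j}$. Changing one element of $E$ changes $T_j$ by at most one, so
$T_j$ has variance at most $n$ by the Efron--Stein inequality. By Jensen's inequality,
\begin{align*}
 \EE\delta_j\le1+\EE\max(t_j-T_j,0)\le1+\sqrt n\;.
\end{align*}
Consequently, with probability $1-o(1)$,
\begin{align}\label{eq:good}
 \sum_{j\ge1}\delta_j\le n^{2/3}\qquad\text{and}\qquad
 \big||E|-(1-R)n\big|\le n^{2/3}\;.
\end{align}
The maps $A_jU_j$ read disjoint coordinates. So under~\eqref{eq:good}, their common
kernel in $\bbF_2^E$ has dimension
\begin{align*}
 |E|-\sum_{j\ge1}(t_j-\delta_j)\le t_0-n^{3/4}+2n^{2/3}\;.
\end{align*}
By the union bound, $A_0$ is injective on this kernel with probability $1-o(1)$,
and then $C_n^*\cap\bbF_2^E=\{0\}$.

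Fix the matrices so that~\eqref{eq:good} and $C_n^*\cap\bbF_2^E=\{0\}$ hold with
probability $1-o(1)$ over $E$. Then the block error probability vanishes. Any one
such $E$ shows that $\dim C_n^*\le n-|E|\le Rn+o(n)$, and counting the checks gives
$\dim C_n^*\ge Rn-o(n)$. The same $E$ shows that $\rank A_j\ge t_j-n^{2/3}$. Hence
\begin{align}\label{eq:small}
 \dim U_j(C_n^*)\le r_jn_j-\rank A_j\le n_j\phi(L_j)+n^{2/3}+1\;.
\end{align}

\emph{Additive noise.}
Let $L=L_j$ satisfy~\eqref{eq:test}. Let $X$ be uniform over $C_n^*$ and
$Y:=X+Z^n$. By~\eqref{eq:small}, subadditivity and stationarity,
\begin{align*}
 H(U_jY)\le H(U_jX)+H(U_jZ^n)\le n_j\big(\phi(L)+H(LZ^m)\big)+o(n)\;.
\end{align*}
As $U_j$ is surjective, $H(Y)\le n-r_jn_j+H(U_jY)\le(1-\gamma)n+o(n)$, where
\begin{align*}
 \gamma:=2^{-j}\big(\Delta(LZ^m)-\phi(L)\big)/m>0\;.
\end{align*}
Therefore $H(X|Y)=H(X)+H(Z^n)-H(Y)\ge(R-c(\bZ)+\gamma)n-o(n)$. A decoder with list
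size $k_n$ and vanishing error gives $H(X|Y)\le\log k_n+o(n)$ by Fano's inequality.
This proves the bound on the list size.

Finally, by the Shannon--McMillan theorem, $Z^n$ lies with probability $1-o(1)$ in a
set $\mathcal T$ of size $2^{(1-c(\bZ))n+o(n)}$. Take $\lceil(1-R)n\rceil$ uniform
parity checks, which are independent with probability $1-o(1)$. The expected number
of other elements of $\mathcal T$ with the same syndrome as $Z^n$ is at most
$|\mathcal T|2^{-(1-R)n}$. By Markov's inequality and $R\ge c(\bZ)$, some family of
rate $R$ admits list size $2^{(R-c(\bZ))n+o(n)}$. So $\{C_n^*\}$ is not list-optimal.
\end{proof}

\section{Proof of Theorem~\ref{thm:shot}}

The next lemma is proved in~\cite{Haz22} for iid noise. We need it with no
assumption on the noise.

\begin{lemma}\label{lem:list}
Let $\{C_n\}$ have rate $R$, and let $X$ be uniform over $C_n$. If
$\Delta(X+Z^n)=o(n)$, then $\{C_n\}$ is list-optimal.
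\end{lemma}

\begin{proof}
Suppose that $\{C_n'\}$ has rate $R$ and admits list size $k_n$. For $x\in C_n'$,
let $\mathcal T_x$ be the set of $z$ such that the list for $x+z$ contains $x$. On
average over $x$, we have $|\mathcal T_x|\le k_n2^n/|C_n'|$ and
$\Pr[Z^n\notin\mathcal T_x]=o(1)$. By Markov's inequality, one of these sets,
$\mathcal T$, satisfies both bounds up to a factor of three. Writing $P$ for the law
of $Z^n$, it follows that $P(Z^n)\ge1/(n|\mathcal T|)$ with probability $1-o(1)$.

Let $Y:=X+Z^n$. The variable $\log f_Y(Y)$ has mean $\Delta(Y)=o(n)$. Its negative
part has mean at most one, since $t\log(1/t)\le1$. By Markov's inequality there is
$a_n=o(n)$ such that $f_Y(Y)\le2^{a_n}$ with probability $1-o(1)$.

When both events occur, the posterior probability of the transmitted codeword is
\begin{align*}
 \frac{2^nP(Z^n)}{|C_n|f_Y(Y)}\ge\frac{|C_n'|}{3nk_n|C_n|2^{a_n}}=:\frac1{K_n}\;.
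\end{align*}
The decoder lists all codewords with posterior probability at least $1/K_n$. There
are at most $K_n=k_n2^{o(n)}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shot}]
For (a), Theorem~\ref{thm:entropy}(a) and Claim~\ref{cl:phi} give
$\Delta(X+Z^n)\le\Phi_X(R)=o(n)$, and Lemma~\ref{lem:list} applies.

For (b), we find a test with one row that satisfies~\eqref{eq:test}. For a finite
set $d$ of positions, let $\beta(d)$ be the bias of the parity of $\bZ$ on $d$, and
let $\theta(d):=\beta(d)^2/R^{|d|}$. As $R<\lambda(\bZ)$, some $d$ has $\theta(d)>1$.

Let $\sigma_1,\ldots,\sigma_K\in\{\pm1\}$ be the parities of $\bZ$ on $K$ disjoint
translates of $d$. By stationarity, $\EE(\frac1K\sum_i\sigma_i)^2\ge\beta(d)^2$. So
for large $K$, the union $d'$ of some two translates has
$\beta(d')\ge\beta(d)^2-1/K$. Since $|d'|=2|d|$, a large enough $K$ gives
$\theta(d')\ge\theta(d)^{3/2}$. Iterating, we may assume $\theta(d)>2$.

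Let $L$ have the single row $d\subseteq[m]$. By Pinsker's inequality,
\begin{align*}
 \Delta(LZ^m)\ge\frac{\beta(d)^2}{2\ln2}>R^{|d|}=\phi(L)\;.
\end{align*}
Lemma~\ref{lem:family} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Part (a) follows as above, from cases (b) and (c) of Theorem~\ref{thm:entropy}. For
part (b), a single parity no longer suffices. We use exponentially many parities,
each with a tiny bias.

\begin{claim}\label{cl:block}
Let $0<\lambda<1$ and $0<R<\log(1+\lambda)$. For all large $m$ there are a test $L$
with $m$ columns and a random $W\in\bbF_2^m$ such that
\begin{align*}
 \lambda(W)\le\lambda\;,\qquad\frac1{8m}\le\Delta(LW)=\Delta(W)\le1\;,\qquad
 \phi(L)\le2^{-\Omega(m)}\;.
\end{align*}
\end{claim}

\begin{proof}
Fix $R<R'<\log(1+\lambda)$ and let $k:=\lceil R'm\rceil$. Let $V$ be the kernel of a
uniform $k\times m$ matrix, and let the rows of $L$ be a basis of $V$. The expected
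number of nonzero $d\in V$ inside a given set $S$ is at most $2^{|S|-k}$. Therefore
\begin{align*}
 \EE\phi(L)\le m\Pr_{S\sim R}\big[|S|>(R+R')m/2\big]+2^{-(R'-R)m/2}=2^{-\Omega(m)}\;.
\end{align*}
Fix a choice of $V$ that meets this bound. By the MacWilliams identity, for large $m$,
\begin{align*}
 \sum_{d\in V}\lambda^{|d|}
 =\frac1{|V^\perp|}\sum_{x\in V^\perp}(1+\lambda)^{m-|x|}(1-\lambda)^{|x|}
 \ge2^{-k}(1+\lambda)^m\ge2\;.
\end{align*}
So there is $0<\tau\le1$ with $\tau^2\sum_{d\in V\setminus\{0\}}\lambda^{|d|}=1/(2m)$.
For independent uniform signs $s_d$, let
\begin{align*}
 \psi:=\tau\sum_{d\in V\setminus\{0\}}s_d\,\lambda^{|d|/2}\chi_d\;.
\end{align*}
By Hoeffding's inequality, $\Pr[|\psi(z)|>1]\le2e^{-m}$ for each $z$. As
$2^m\cdot2e^{-m}<1$, we can fix the signs so that $|\psi|\le1$ everywhere.

Define $W$ by $f_W:=1+\psi$. Its Fourier coefficients show that
$\lambda(W)\le\lambda$. Since $f_W(z)$ depends only on $Lz$, we have
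$\Delta(LW)=\Delta(W)$. Since $f_W\le2$, we have $\Delta(W)\le1$. Finally,
$(1+y)\ln(1+y)\ge y+y^2/4$ on $[-1,1]$, so
$\Delta(W)\ge\EE_z\psi(z)^2/4=1/(8m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Apply Claim~\ref{cl:block} with $m>1/R$ so large that $\phi(L)<1/(8m^2)$.
Concatenate independent copies of $W$ and delete the first $\Theta$ bits, where
$\Theta$ is independent and uniform in $\{0,\ldots,m-1\}$. The resulting process
$\bZ$ is stationary and ergodic, and $c(\bZ)=\Delta(W)/m<R$. Given $\Theta$, the
bias of a parity is a product over the blocks. Hence $\lambda(\bZ)\le\lambda$.

Let $L'$ be block diagonal with $t$ copies of $L$, so that $\phi(L')=t\phi(L)$.
Conditioning on $\Theta$ reduces entropy by at most $\log m$. With probability $1/m$
we have $\Theta=0$, and then $L'Z^{tm}$ consists of $t$ independent copies of $LW$.
Thus, for large $t$,
\begin{align*}
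 \Delta(L'Z^{tm})\ge\frac tm\Delta(LW)-\log m\ge\frac t{8m^2}-\log m>\phi(L')\;,
\end{align*}
and Lemma~\ref{lem:family} applies.
\end{proof}

\begin{remark}
Let $\bZ$ be stationary and ergodic with $c(\bZ)\le R$. If $\{C_n^*\}$ is
list-optimal for $\bZ$, then so is every linear family of rate $R$ that achieves
capacity on the BEC. Indeed, no test satisfies~\eqref{eq:test} in that case. For $X$
uniform over a code with parity check matrix $L$, this says
$\Delta(X+Z^n)=\Delta(LZ^n)\le\phi(L)=\Phi_X(R)$.
\end{remark}

\section{Two channels with memory}\label{sec:examples}

\begin{example}[Symmetric Markov noise]
Let $Z_i:=N_1+\dots+N_i$ for independent bits $N_j$, where $N_1$ is uniform and the
others are Ber$(p)$ with $0<p<1/2$. This is stationary ergodic shot noise. Parities
of odd weight are unbiased. The parity on $i_1<\dots<i_{2k}$ has bias
$(1-2p)^{\sum_l(i_{2l}-i_{2l-1})}\le(1-2p)^k$, with equality for consecutive
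positions. Hence $\lambda(\bZ)=1-2p$.
\end{example}

\begin{example}[Gilbert--Elliott noise]
A stationary Markov chain moves from a good to a bad state with probability $p>0$,
and back with probability $q>0$. Assume that its memory $\mu:=1-p-q$ is nonnegative.
Given the states, the noise bits are independent. They are Ber$(\eps)$ in the good
state and uniform in the bad state.

Let $\pi:=q/(p+q)$ and $\alpha(k):=\pi+(1-\pi)\mu^k$. The parity on
$i_1<\dots<i_w$ has bias $(1-2\eps)^w$ times the probability that all these
positions are good, which is
\begin{align}\label{eq:void}
 \pi\prod_{l<w}\alpha(i_{l+1}-i_l)\;.
\end{align}
For $k\ge1$ we have $\pi\le\alpha(k)\le\alpha(1)=1-p$. Taking long intervals shows
that $\lambda(\bZ)=(1-2\eps)^2(1-p)^2$.

To see that $\bZ$ is shot noise, we use the known representation of the bad set as a
Poisson union of intervals (see~\cite{FGS24}). The sequence
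$\kappa(k):=\ln(\alpha(k)/\pi)$ is convex and decays exponentially. Place each integer
interval of length $\ell$ an independent Poisson number of times, with mean
$\nu_\ell:=\kappa(\ell-1)-2\kappa(\ell)+\kappa(\ell+1)\ge0$. The intervals that
contain two given points at distance $k\ge0$ have total mean
$\sum_{\ell>k}(\ell-k)\nu_\ell=\kappa(k)$. An interval that contains $t\ge1$ of the
points $i_l$ contains exactly $t-1$ consecutive pairs of them. So the intervals that
meet these points have total mean $w\kappa(0)-\sum_{l<w}\kappa(i_{l+1}-i_l)$, and
none is placed with probability~\eqref{eq:void}. Hence the union of the placed
intervals is distributed as the bad set.

It follows that $\bZ$ is iid Ber$(\eps)$ noise plus an independent uniform vector on
each placed interval. By Poisson splitting, each nonzero pattern in $\bbF_2^n$ is
added an independent Poisson number of times. Only the parities of these numbers
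matter, so $Z^n$ is shot noise.
\end{example}

\begin{remark}
Two questions are not settled here. For nonlinear codes and arbitrary noise,
Theorem~\ref{thm:general} only places the threshold between $\log(1+\lambda)$ and
$2\lambda/(1+\lambda)$. For Gilbert--Elliott channels whose bad state is not fully
random, Theorems~\ref{thm:shot}(b) and~\ref{thm:general}(a) still apply, but we do
not know whether $R\ge\lambda(\bZ)$ suffices.
\end{remark}

\end{document}
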